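# Adversarial Top-$K$ Ranking on Arbitrary Graphs: The Price of Not Knowing the Adversarial Fraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study top-$K$ ranking in the adversarial Bradley–Terry–Luce model, in which each comparison is faithful with probability $\eta$ and reversed otherwise. The comparison graph is an arbitrary fixed connected multigraph with $N$ edges, the scores have bounded dynamic range, and $\eta>1/2$ is only known to lie in an interval. For error probability at most $\min\{1/N,1/8\}$, we determine up to constants the smallest score separation at which ranking is possible for all score vectors. It is a trade-off between a *hop-limited effective resistance* and a penalty, proportional to the uncertainty in $\eta$, for each hop beyond the second. A polynomial-time algorithm attains this separation for every $K$. The matching converse holds for $K=1$ on every graph, and for every $K$ when the $n$ items have maximum degree at most $\sqrt n/2$. In these cases, if $2\eta-1$ is uncertain by a factor of two, a model-free count over common opponents is minimax optimal, and on a graph of diameter at least three no number of repeated comparisons resolves small separations.

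## I. Introduction

A central reason for fitting a parametric model to pairwise comparisons is that information can then travel along chains. Under the Bradley–Terry–Luce (BTL) model, two items can be ordered even if they have never met and have no opponent in common. A connected comparison graph suffices, and the accuracy is governed by its effective resistances [5], [6].

Crowdsourced data also contain unreliable answers. Building on a model of Chen *et al.* [2], Suh, Tan and Zhao [1] analyzed an *adversarial BTL* model in which a fraction $1-\eta$ of the answers is reversed. On Erdős–Rényi graphs they found the sample complexity of top-$K$ ranking for known $\eta$, and a larger upper bound for unknown $\eta$. They asked for a converse that exploits the fact that $\eta$ is unknown, and for a treatment of other comparison graphs.

We address these two questions together. The chains on which BTL ranking relies turn out to be fragile. An error in the single number $\eta$ can accumulate along every route between two items, while leaving almost no trace in the data.

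### A. Main contributions

Our first contribution is a minimax characterization for every fixed connected graph, every allocation of comparisons, and every interval of uncertainty for $\eta$ (Theorem 1). Let $\rho$ be the relative uncertainty in $2\eta-1$. Let $R_h(a,b)$ be the effective resistance between items $a$ and $b$ when current may use only paths of at most $h$ edges. For bounded dynamic range and error probability $\delta\le\min\{1/N,1/8\}$, the critical separation is of order

$$
\max_{a\ne b}\ \min_{h\ge2}\left\{\frac{\sqrt{R_h(a,b)\log(1/\delta)}}{2\eta_--1}+(h-2)\rho\right\},
$$

capped at one, where $\eta_-$ is the smallest admissible $\eta$. The upper bound holds for all $K$ and allows a single comparison per compared pair. The lower bound holds for $K=1$, and for other $K$ under conditions listed in the theorem. Some condition on $K$ is necessary.

Our second contribution is the consequence for unknown $\eta$, meaning $\rho\ge1/2$ (Theorem 2). Only paths of one or two edges then matter. For finding the best item on any graph, one unknown scalar costs as much as abandoning the parametric model. A realized Erdős–Rényi graph supports this task for all score vectors with a small separation only from edge probability about $\sqrt{2\log n/n}$, far above the connectivity threshold.

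### B. Related work

Top-$K$ ranking in the BTL model on Erdős–Rényi graphs is understood up to the sharp constant [3], [4]. For general graphs, Hendrickx *et al.* [5] and Chen [6] obtained effective-resistance bounds under sample-size conditions. Yang and Ma [7] recently proved entrywise bounds in terms of algebraic connectivity; see also [8]. These works assume a known comparison law, and correspond to the endpoint $\eta=1$, $\rho=0$ of our problem. Unknown luck or reliability parameters are fitted in [2], [12], [13]. We know of no earlier graph-by-graph minimax characterization with such a parameter.

Shah and Wainwright [9] proved that counting is optimal when pairs are resampled for each comparison. Heckel *et al.* [11] showed that parametric assumptions help little in active ranking. Closest in spirit to our converse, Pananjady *et al.* [10] showed that worst-case fixed designs can preclude consistent estimation in permutation-based models. In our converse the model has just one parameter more than BTL.

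Several ideas in the proofs have precedents. The duality between bias–variance trade-offs and two-point lower bounds is that of Donoho [14], and mixed $\ell_1/\ell_2$ flows appear in routing [15]. Our pilot estimator uses a Laplacian-preconditioned iteration as in [6], and complex randomization for bias removal, an idea that goes back to Stefanski [16]. The randomization cancels terms that use an observation twice, as higher-order influence functions do [17]. Arrays of doubly robust estimates with one correct row and one correct column were considered by Robins *et al.* [18].

### C. Notations

Write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Positive constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$, depend only on the dynamic range unless stated otherwise. Scalar functions and products act on vectors entrywise. We put $\operatorname{osc}(\vartheta)=\max_{i,j}|\vartheta_i-\vartheta_j|$, and $\dagger$ denotes the pseudoinverse.

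## II. Problem Setup

*Preference scores:* There are $n\ge3$ items with scores $w_i\in[w_{\min},w_{\max}]$, where $w_{\max}/w_{\min}>1$ is fixed. Put $\theta_i=\frac12\log(w_i/w_{\min})\in[0,B]$, where $B=\frac12\log(w_{\max}/w_{\min})$. With $w_{(k)}$ the $k$-th largest score, the separation is

$$
\Delta_K=\frac{w_{(K)}-w_{(K+1)}}{w_{\max}}\asymp\theta_{(K)}-\theta_{(K+1)},\qquad 1\le K<n.
$$

*Comparison graph:* $\mathcal G$ is a fixed connected loopless multigraph on $[n]$ with $N$ edges, one per comparison. Items $i,j$ are joined by $L_{ij}$ edges, and $d$ is the largest number of distinct neighbors of an item. Orient the edges arbitrarily, and put $\nabla_e\vartheta=\vartheta_i-\vartheta_j$ for $e=(i,j)$. The Laplacian is $\mathcal L=\nabla^T\nabla$.

*Pairwise comparisons:* On edge $e=(i,j)$, item $i$ wins with probability $(\eta w_i+(1-\eta)w_j)/(w_i+w_j)$, independently across edges. Code the outcome as $X_e\in\{\pm1\}$. With $\gamma=2\eta-1$,

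$$
\mu_e:=\mathbb E X_e=\gamma\tanh(\nabla_e\theta). \tag{1}
$$

*Knowledge of the crowd:* We know only that $\eta\in[\eta_-,\eta_+]\subset(1/2,1]$. Put $\gamma_\pm=2\eta_\pm-1$. For a target error probability $\delta\le1/8$, define

$$
\rho=1-\frac{\gamma_-}{\gamma_+},\qquad \sigma=\frac{\sqrt{\log(1/\delta)}}{\gamma_-}\ge1 .
$$

*Performance metric:* The *minimax separation* $\Delta_K^*$ is the infimum of those $\Delta$ for which some scheme, possibly randomized, returns the top-$K$ set with probability at least $1-\delta$ for all admissible $(w,\eta)$ with $\Delta_K\ge\Delta$. Since $\Delta_K<1$, we always have $\Delta_K^*\le1$.

## III. Main Results

A *unit flow* for the ordered pair $(a,b)$ is a vector $u\in\mathbb R^N$ such that $\sum_eu_e\nabla_e\vartheta=\vartheta_a-\vartheta_b$ for all $\vartheta$. The signed indicator of an $a$–$b$ path is an example. An *$h$-hop flow* is a convex combination of such indicators for paths with at most $h$ edges. Define

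$$
R_h(a,b)=\min\{\|u\|_2^2:\ u\text{ is an $h$-hop flow for }(a,b)\},
$$

with value $\infty$ if there is none. For $h\ge n-1$ this is the usual effective resistance, whose maximum over pairs we denote by $R_{\max}$. Finally, let

$$
\Lambda(a,b)=\min_{h\ge2}\left\{\sigma\sqrt{R_h(a,b)}+(h-2)\rho\right\},\qquad
\Lambda=\min\Big\{1,\max_{a\ne b}\Lambda(a,b)\Big\}. \tag{2}
$$

**Theorem 1 (Arbitrary graph and uncertainty).** *If $\delta\le1/N$, then $\Delta_K^*\le C\Lambda$ for every $K$, and a randomized algorithm running in time polynomial in $N$ attains this bound.*

*Conversely, for every $\delta\le1/8$ we have $\Delta_K^*\ge c\Lambda$ if any one of the following holds:*

1. *$K\in\{1,n-1\}$;*
2. *$d\le\sqrt n/2$;*
3. *$d<\min\{K,n-K\}$;*
4. *$\Lambda\ge800\rho$.*

*Proof.* See Section IV for achievability and Section V for the converse. ∎

Thus $K=1$ is always the hardest case, up to constants. By condition 4, $\Delta_K^*\ge c(\Lambda-800\rho)$ for every graph and every $K$. We make three remarks.

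*An error floor:* For $K$ covered by the converse,

$$
\Delta_K^*\gtrsim\min\{1,\ \rho\,(\operatorname{diam}\mathcal G-2)_+\},
$$

however often each pair is compared. To resolve a small separation $\Delta$ on a graph of diameter at least three, one must know $2\eta-1$ to relative accuracy $O(\Delta/\operatorname{diam}\mathcal G)$ in advance. In the worst case, estimating it from the comparisons is no substitute.

*Known $\eta$:* At $\rho=0$, formula (2) reduces to the effective-resistance rate $\min\{1,\sigma\sqrt{R_{\max}}\}$. As $\rho$ grows, long routes cease to be useful.

*The role of $K$:* The conditions on $K$ cannot simply be deleted. Section VI gives a dense graph on which $\Delta_2^*\to0$ under repeated sampling while $\Delta_1^*\gtrsim\rho$.

For the second result, define the *overlap*

$$
\omega(a,b)=L_{ab}+\sum_{k\ne a,b}\min\{L_{ak},L_{bk}\},\qquad \omega_{\min}=\min_{a\ne b}\omega(a,b).
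$$

**Theorem 2 (Unknown $\eta$).** *Let $\rho\ge1/2$ and $\delta\le1/N$, and let $K$ satisfy one of conditions 1–3. Then*

$$
\Delta_K^*\asymp\min\left\{1,\ \frac1{2\eta_--1}\sqrt{\frac{\log(1/\delta)}{\omega_{\min}}}\right\}. \tag{3}
$$

*The rate is attained by a count over common opponents that uses no information about $\eta$. If $\operatorname{diam}\mathcal G\ge3$, then $\Delta_K^*\ge c$. Moreover, $\Delta_K^*\le\Delta<c$ requires*

$$
N\gtrsim\frac nd\cdot\frac{n\log(1/\delta)}{(2\eta_--1)^2\Delta^2}. \tag{4}
$$

*Proof.* See Section VI. ∎

*No gain from the model:* Let $\mu_{ik}$ be the mean outcome of $i$ against $k$, with $\mu_{kk}=0$. The counting scheme needs only that $\mu_{ak}-\mu_{bk}\gtrsim\gamma_-\Delta$ for every top item $a$, every non-top item $b$ and every $k$. So (3) is also the minimax rate over this much larger nonparametric class.

*Erdős–Rényi graphs:* Take $\rho\ge1/2$ and $K=1$. Let each edge of $\mathcal G_{n,p}$, $p\ge2\log n/n$, carry $L\le\operatorname{poly}(n)$ comparisons, and let $\delta=1/N$. Fix $\epsilon>0$. With high probability over the graph,

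$$
\Delta_1^*\asymp
\begin{cases}
1,& np^2\le(2-\epsilon)\log n,\\[1mm]
\min\Big\{1,\sqrt{\dfrac{\log n}{(2\eta_--1)^2\,np^2L}}\Big\},& np^2\ge(2+\epsilon)\log n.
\end{cases} \tag{5}
$$

Here the constants also depend on $\epsilon$ and on the polynomial bounding $L$. In the second regime, the sample complexity exceeds the known-$\eta$ rate of [1] by a factor $1/p$. This does not contradict Theorem 2 of [1]. There the scores are fixed before the graph is drawn, whereas here one graph must serve all score vectors, as in [5]–[7].

## IV. Algorithm and Achievability Proof of Theorem 1

### A. Algorithm Description

The algorithm decides a duel for each pair of items and ranks by the number of duels won. We first replace (2) by a convex program. Minimizing over all unit flows for $(a,b)$, let

$$
Q(a,b)=\min_u\{\sigma\|u\|_2+\rho\|u\|_1\}.
$$

**Lemma 1.** *For each pair, $1/\omega\le R_2\le2/\omega$ and*

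$$
\tfrac13\min\{\sigma\sqrt{R_2},Q\}\le\Lambda(a,b)\le2\min\{\sigma\sqrt{R_2},Q\}. \tag{6}
$$

*Furthermore,*

$$
Q(a,b)=\max\Big\{\phi_a-\phi_b:\ \sum_e(|\nabla_e\phi|-\rho)_+^2\le\sigma^2\Big\}. \tag{7}
$$

*Proof.* The series and parallel laws give $R_2^{-1}=L_{ab}+\sum_kL_{ak}L_{bk}/(L_{ak}+L_{bk})$, summed over common neighbors. This lies in $[\omega/2,\omega]$.

For $h\ge3$, an $h$-hop flow has $\|u\|_1\le h\le3(h-2)$, which gives the left inequality in (6).

A minimizer $u$ for $Q$ has no directed cycle, since canceling one reduces both norms. It is therefore a convex combination of paths without cancellation, and their mean length is $\|u\|_1\ge1$. Paths of length at most $h=\lfloor2\|u\|_1\rfloor$ carry at least half of the weight. Keeping these and renormalizing gives $\sqrt{R_h}\le2\|u\|_2$. Hence $\Lambda(a,b)\le2Q$, while $\Lambda(a,b)\le\sigma\sqrt{R_2}$ by definition.

Finally, the dual unit ball of the norm $\sigma\|\cdot\|_2+\rho\|\cdot\|_1$ is the Minkowski sum of the $\ell_2$ ball of radius $\sigma$ and the $\ell_\infty$ ball of radius $\rho$. Minimum-norm duality gives (7). ∎

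A two-hop flow can be applied directly to the outcomes. A longer flow must be applied to score differences, so we would like to estimate

$$
\sum_eu_e\operatorname{artanh}\nu_e,\qquad \nu_e:=\mu_e/\gamma_+ . \tag{8}
$$

There are two obstacles. First, a pair may be compared only once, so $\nu_e$ must be learned from the rest of the graph, and any bias is multiplied by $\|u\|_1$. Second, learning $\nu_e$ in this way requires $\gamma$, which may be unidentifiable. We handle the first with a pilot estimator that is nearly unbiased when given the right $\gamma$. We handle the second by combining the pilots for all candidate values without selecting one.

*The pilot.* Appendix A constructs a rectangle $\Omega\subset\mathbb C$, containing $[-B,B]$ in its interior, on which $|\tanh|\le\tau<1$. It also constructs smooth maps $F,F_{\rm b}:\mathbb C\to\mathbb C$ that equal $\tanh$ on $\Omega$, with $F$ strongly monotone and $F_{\rm b}$ bounded. The step size $\alpha$ below is a small constant.

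> **Algorithm 1 (Pilot for a spanning subgraph $\mathcal H$ and a candidate $g$).**
>
> For each edge of $\mathcal H$, independently draw $U_e$ uniform on $[-1,1]$, and $W_e=3\exp(\mathrm i\varphi_e)$, where $\varphi_e$ has density $(1+\frac23\cos\varphi)/(2\pi)$ on $[-\pi,\pi]$. Put $Z_e=X_e+U_e$.
>
> Starting from $\vartheta=0\in\mathbb C^n$, apply $\lceil C\log N\rceil$ times the map
> $$\mathcal T(\vartheta)=\vartheta+\alpha\nabla_{\mathcal H}^\dagger\big[WZ/g-F(\nabla_{\mathcal H}\vartheta)-(W-1)F_{\rm b}(\nabla_{\mathcal H}\vartheta)\big].$$
> **Output** the last iterate $\hat\vartheta$.

When all differences lie in $\Omega$, the bracket equals $W(Z/g-\tanh\nabla_{\mathcal H}\vartheta)$. The weights are chosen so that

$$
\mathbb EW_e=1,\qquad \mathbb EW_e^k=0\quad(k\ge2). \tag{9}
$$

*The combination.* For complex $\nu,\nu'$ in the open unit disc, define

$$
\operatorname{Sec}(y;\nu,\nu')=\operatorname{artanh}\nu+(y-\nu)\int_0^1\frac{dt}{1-(\nu+t(\nu'-\nu))^2}.
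$$

This is the secant line of $\operatorname{artanh}$ through $\nu$ and $\nu'$, evaluated at $y$. It is affine in $y$ and symmetric in $(\nu,\nu')$. Hence

$$
\operatorname{Sec}(y;\nu,\nu')=\operatorname{artanh}y\qquad\text{whenever }\nu=y\text{ or }\nu'=y. \tag{10}
$$

Let $\Gamma=\{\gamma_-(1+k/\sqrt N):k=0,1,\dots\}\cap[\gamma_-,\gamma_+]$. It will be used only when $\rho\le1/2$, in which case $|\Gamma|\le\sqrt N+1$.

> **Algorithm 2 (Ranking).**
>
> **Partition** the edges independently and uniformly into batches $\mathcal H_1,\mathcal H_2,\mathcal H_3$, indexed modulo 3.
>
> **Compute**, if $\rho\le1/2$, the pilot $\hat\vartheta^{j,g}$ for each batch $j$ and each $g\in\Gamma$. For every edge $e$ of $\mathcal G$, put $\hat\nu^{j,g}_e=(g/\gamma_+)\tanh\nabla_e\hat\vartheta^{j,g}$ if $\nabla_e\hat\vartheta^{j,g}\in\Omega$, and $\hat\nu_e^{j,g}=0$ otherwise.
>
> **For each pair** $a<b$:
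>
> 1. If $\sigma\sqrt{R_2}\le Q$ or $\rho>1/2$, take the optimal two-hop flow $u$ and set $\hat D_{ab}=\sum_eu_eX_e$.
> 2. Otherwise take a flow $u$ attaining $Q$ and set
> $$\hat D_{ab}=\sum_{j=1}^3\min_{g\in\Gamma}\max_{g'\in\Gamma}A_j(g,g'),\qquad A_j(g,g')=\operatorname{Re}\sum_{e\in\mathcal H_j}u_e\operatorname{Sec}\Big(\frac{X_e}{\gamma_+};\hat\nu_e^{j+1,g},\hat\nu_e^{j+2,g'}\Big).$$
>
> Item $a$ wins the duel if $\hat D_{ab}>0$, and $b$ wins otherwise.
>
> **Output** the $K$ items with the most wins.

The algorithm uses polynomially many Laplacian solves, function evaluations and convex programs. Solving those programs within a factor of two changes only the constants.

### B. Achievability Proof of Theorem 1

Identify $\theta$ with its centered version in $\mathcal V=\{\vartheta\in\mathbb C^n:\sum_i\vartheta_i=0\}$. Let

$$
\mathcal K=\{\vartheta\in\mathcal V:\operatorname{osc}(\vartheta-\theta)\le r\}.
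$$

The constant $r\le1/4$ is fixed in Appendix A. It is small enough that all coordinate differences of points of $\mathcal K$ lie in the interior of $\Omega$.

**Lemma 2.** *There is a constant $c_*>0$ with the following property. Suppose that $\delta\le1/N$, $\sigma^2R_{\max}\le c_*$, $\mathcal L_{\mathcal H}\succeq\mathcal L/6$, $g\ge\gamma_-$ and $|\gamma/g-1|\le N^{-1/2}$. Let $\Psi$ be a fixed function, holomorphic near $\mathcal K$, with $|\Psi(\vartheta)-\Psi(\vartheta')|\le\lambda\|\nabla(\vartheta-\vartheta')\|_2$ on $\mathcal K$. Then, with probability at least $1-\delta^{10}$, the output of Algorithm 1 satisfies*

$$
\hat\vartheta\in\mathcal K\quad\text{and}\quad|\Psi(\hat\vartheta)-\Psi(\theta)|\le C\lambda\sigma .
$$

*Proof.* See Appendix A. ∎

We may take $c_*$ as small as we wish. Since $R_{\max}\ge1/N$, the hypothesis forces $N\ge1/c_*$, so $N$ may be assumed large.

**Lemma 3.** *Suppose that $\delta\le1/N$, $\sigma^2R_{\max}\le c_*$ and $\rho\le1/2$. With probability at least $1-\delta/2$, every pair treated in step 2 satisfies $|\hat D_{ab}-(\theta_a-\theta_b)|\le CQ(a,b)$.*

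*Proof.* After normalization by $\mathcal L$, each edge contributes a positive semidefinite matrix of norm at most $R_{\max}$ to the Laplacian. By the matrix Chernoff bound (Appendix B), all three batches satisfy $\mathcal L_{\mathcal H_j}\succeq\mathcal L/6$, except with probability $3n\exp(-1/(24R_{\max}))\le\delta^{10}$. Condition on such a partition. The three batches, with their pilots, are now independent.

Fix a pair and a batch $j$, and put $V_j=\sum_{e\in\mathcal H_j}u_e\operatorname{artanh}\nu_e$. Let $\bar A_j$ be $A_j$ with $X_e/\gamma_+$ replaced by its mean $\nu_e$. All pilot values have modulus at most $\tau$, so the secant slopes are bounded. Conditionally on the other two batches, Hoeffding's inequality gives

$$
|A_j(g,g')-\bar A_j(g,g')|\le C\sigma\|u\|_2 \tag{11}
$$

for each entry, except with probability $\delta^{10}$.

Choose $g^*\in\Gamma$ with $|g^*-\gamma|\le\gamma_-/\sqrt N$. Fix $g'$, condition on batch $j+2$, and set

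$$
\Psi(\vartheta)=\sum_{e\in\mathcal H_j}u_e\operatorname{Sec}\Big(\nu_e;\ \frac{g^*}{\gamma_+}\tanh\nabla_e\vartheta,\ \hat\nu_e^{j+2,g'}\Big).
$$

By Cauchy–Schwarz, Lemma 2 applies to batch $j+1$ with $\lambda=C\|u\|_2$. Also $(g^*/\gamma_+)\tanh\nabla_e\theta=\nu_e+O(N^{-1/2})$, so (10) yields

$$
|\Psi(\theta)-V_j|\le C\|u\|_1/\sqrt N\le C\|u\|_2 .
$$

Together with (11), this puts every entry in row $g^*$ of $A_j$ within $C\sigma\|u\|_2$ of $V_j$. Exchanging the roles of batches $j+1$ and $j+2$ gives the same for column $g^*$. Since

$$
\min_gA_j(g,g^*)\le\min_g\max_{g'}A_j(g,g')\le\max_{g'}A_j(g^*,g'),
$$

the min–max is within $C\sigma\|u\|_2$ of $V_j$ as well. The total failure probability over all pairs, batches and entries is at most $10N^4\delta^{10}\le\delta/2$.

It remains to compare (8) with the score difference. We have $\nu_e=(\gamma/\gamma_+)\tanh\nabla_e\theta$ and $1-\rho\le\gamma/\gamma_+\le1$. Thus $|\operatorname{artanh}\nu_e-\nabla_e\theta|\le C\rho$. As $u$ is a unit flow,

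$$
|V_1+V_2+V_3-(\theta_a-\theta_b)|\le C\rho\|u\|_1 .
$$

This proves the lemma. ∎

We now prove the first part of Theorem 1. If $\Lambda\ge\min\{\sqrt{c_*},1/6\}$, it follows from $\Delta_K^*\le1$. Otherwise $\sigma^2R_{\max}\le\Lambda^2\le c_*$, and (6) gives $\min\{\sigma\sqrt{R_2},Q\}\le3\Lambda<1/2$ for every pair. Note that $Q\ge\rho$ always. Hence step 1 is used only when $\sigma\sqrt{R_2}\le3\Lambda$, and step 2 only when $Q\le3\Lambda$.

Consider step 1 with $\theta_a>\theta_b$; the other order is symmetric. A path $a,k,b$ contributes the mean

$$
\gamma\big[\tanh(\theta_a-\theta_k)-\tanh(\theta_b-\theta_k)\big]\ge\frac{\gamma_-(\theta_a-\theta_b)}{\cosh^2B},
$$

and a direct edge obeys the same bound. By Hoeffding's inequality, with probability at least $1-\delta/2$, all statistics in step 1 are within $C\sqrt{R_2\log(1/\delta)}\le3C\gamma_-\Lambda$ of their means. Lemma 3 covers step 2.

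So with probability at least $1-\delta$, every duel with $|\theta_a-\theta_b|\ge C'\Lambda$ is decided correctly. If $\Delta_K\ge C''\Lambda$, each top item then wins at least $n-K$ duels, and each other item wins at most $n-K-1$. ∎

## V. Converse Proof of Theorem 1

Replacing $\theta$ by $B-\theta$ and $X$ by $-X$ exchanges $K$ and $n-K$, so assume $K\le n/2$. Throughout, $s=B/8$ and $\kappa>0$ is a sufficiently small constant.

**Lemma 4.** *Suppose two admissible parameter points have different top-$K$ sets, separations at least $\Delta$, and mean vectors satisfying*

$$
\|\mu-\mu'\|_2\le\frac{\gamma_-\sigma}{2\cosh B}. \tag{12}
$$

*Then $\Delta_K^*\ge\Delta$.*

*Proof.* Bounding relative entropy by chi-squared divergence on each edge gives

$$
D(P\|P')\le\sum_e\frac{(\mu_e-\mu_e')^2}{1-\mu_e'^2}\le\tfrac14\log(1/\delta).
$$

By the Bretagnolle–Huber inequality, any scheme errs at one of the two points with probability at least $\delta^{1/4}/4$. This exceeds $\delta$ because $\delta\le1/8$. ∎

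### A. The Resistance Bound

Let $\Phi=\min\{1,\sigma\sqrt{R_{\max}}\}$. Apply (7) with $\rho=0$, then shift and clip the maximizer. This gives items $a,b$ and $\phi\in[0,\Phi]^n$ with $\phi_a=\Phi$, $\phi_b=0$ and $\|\nabla\phi\|_2\le\sigma$.

Let $\theta$ equal $4s$ on $a$ and $b$, equal $6s$ on $K-1$ other items, and equal $2s$ elsewhere. The points $(\theta\pm\kappa\phi,\gamma_-)$ satisfy (12). They place $a$ and $b$ at ranks $K$ and $K+1$ in opposite orders, with a gap $\kappa\Phi$ in $\theta$. Hence, for every $K$,

$$
\Delta_K^*\gtrsim\min\{1,\sigma\sqrt{R_{\max}}\}. \tag{13}
$$

This settles $\rho=0$. Assume from now on that $\rho>0$.

### B. Concealing a Change of $\eta$

Put $\gamma_0=\gamma_-(1+\rho/2)$. For $|\varepsilon|\le\kappa\rho$ and $|x|\le B$, define

$$
\gamma_\varepsilon=\frac{\gamma_0}{1+\varepsilon},\qquad f_\varepsilon(x)=\operatorname{artanh}\big((1+\varepsilon)\tanh x\big).
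$$

For $\kappa\le1/4$ we have $\gamma_-\le\gamma_\varepsilon\le\gamma_-(1+\rho)\le\gamma_+$. The function $f_\varepsilon$ is odd, and

$$
\gamma_\varepsilon\tanh f_\varepsilon(x)=\gamma_0\tanh x. \tag{14}
$$

It is not additive. Indeed $f_\varepsilon(x)=x+\frac\varepsilon2\sinh2x+O(\varepsilon^2)$, so

$$
E(\varepsilon):=f_\varepsilon(2s)-2f_\varepsilon(s)=\varepsilon\sinh(2s)\,(\cosh2s-1)+O(\varepsilon^2). \tag{15}
$$

Thus $E(\varepsilon)$ has the sign of $\varepsilon$, and $|E(\varepsilon)|\asymp|\varepsilon|$. One step of size $2s$ followed by two steps of size $-s$ returns to its starting height when $\varepsilon=0$. Otherwise it drifts by $E(\varepsilon)$, although each step produces the same data.

An edge *crosses* a set if exactly one of its endpoints lies in the set.

**Lemma 5.** *Given sets $S_1,\dots,S_m\subseteq[n]$ and coefficients $x_k\in[-B,B]$, let*

$$
\theta^\varepsilon=s\mathbf 1+\sum_{k=1}^mf_\varepsilon(x_k)\mathbf 1_{S_k}.
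$$

*Let $\mu^\varepsilon$ be the mean vector at $(\theta^\varepsilon,\gamma_\varepsilon)$, and let $j_e$ be the number of sets crossed by $e$. Then*

$$
\|\theta^\varepsilon-\theta^0\|_\infty\le Cm|\varepsilon|,\qquad
\|\mu^\varepsilon-\mu^0\|_2^2\le C\gamma_-^2\varepsilon^2\sum_{e:\,j_e\ge2}j_e^2 .
$$

*Proof.* The first bound follows from $|f_\varepsilon(x)-x|\le C|\varepsilon|$. If $j_e=0$, the mean on $e$ is zero. If $j_e=1$, it does not depend on $\varepsilon$, by (14). In general, $\nabla_e\theta^\varepsilon$ changes by $O(j_e|\varepsilon|)$ and $\gamma_\varepsilon\le2\gamma_-$ changes by $O(\gamma_-|\varepsilon|)$. ∎

### C. The Overlap Bound

**Lemma 6.** *Under any of conditions 1–3, every pair $a\ne b$ satisfies $\Delta_K^*\gtrsim\min\{\rho,\sigma/\sqrt{\omega(a,b)}\}$.*

*Proof.* Suppose first that $K=1$ or $d\le\sqrt n/2$. Let $A=\{k\ne a,b:L_{ak}>L_{bk}\}$. Choose a set $T$ of $K-1$ items that neither belong to nor are adjacent to $A\cup\{a,b\}$. For $K=1$ it is empty. Otherwise at most $d^2+d+2$ items are excluded, and $T$ exists because $d\ge2$ and $d^2+d+1\le2d^2\le n-K$.

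Apply Lemma 5 to the sets $\{a\},\,A\cup\{a\},\,\{b\},\,T$ with coefficients $s,s,2s,3s$. At $\varepsilon=0$, the heights above the base level $s$ are $3s$ on $T$, $2s$ on $\{a,b\}$, $s$ on $A$, and $0$ elsewhere. Moreover $\theta^\varepsilon_b-\theta^\varepsilon_a=E(\varepsilon)$.

Suppose instead that $d<K\le n/2$. Choose $A\subseteq[n]\setminus\{a,b\}$ of size $K-1$, containing every $k\ne a,b$ with $L_{ak}>L_{bk}$ and none with $L_{ak}<L_{bk}$. This is possible because each of these two groups has at most $d\le K-1\le n-K-1$ members. Use the sets $\{a\},\,A\cup\{a\},\,\{b\}$ with coefficients $-s,2s,s$. The heights at $\varepsilon=0$ are $2s$ on $A$, $s$ on $\{a,b\}$, and $0$ elsewhere. Now $\theta_a^\varepsilon-\theta_b^\varepsilon=E(\varepsilon)$.

In both constructions, an edge crosses two or more sets only if it joins $a$ to an item outside $A$, or $b$ to an item of $A$. There are exactly $\omega(a,b)$ such edges, and each has $j_e\le3$.

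Take $\varepsilon=\pm\kappa\min\{\rho,\sigma/\sqrt{\omega(a,b)}\}$. By Lemma 5, the two points are admissible and satisfy (12). They place $a$ and $b$ at ranks $K$ and $K+1$ in opposite orders. Lemma 4 and (15) finish the proof. ∎

### D. The Long-Route Bound

We next repeat the three-step pattern along the level sets of the optimal potential in (7), so that the drifts add up.

**Lemma 7.** *Let $\Phi=\min\{1,\max_{a\ne b}Q(a,b)\}$. If $\Phi\ge400\rho$, then $\Delta_K^*\gtrsim\Phi$ for every $K$.*

*Proof.* Shifting and clipping a maximizer in (7) gives a feasible potential $\phi\in[0,\Phi]^n$ that takes both values $0$ and $\Phi$. Put $t=2\rho\le\Phi/200$. Call an edge *long* if $|\nabla_e\phi|>t$, and *short* otherwise. Feasibility gives

$$
\sum_{e\text{ long}}|\nabla_e\phi|^2\le4\sigma^2. \tag{16}
$$

*Choosing the pair.* Divide $[0,\Phi]$ into seven closed intervals of equal length. Suppose one contains no value of $\phi$. It then defines a nontrivial cut whose edges all have $|\nabla_e\phi|\ge\Phi/7>t$. By (16), the cut has at most $196\sigma^2/\Phi^2$ edges. Cauchy–Schwarz, applied to a unit flow across the cut, gives $\sigma\sqrt{R_{\max}}\ge\Phi/14$, and (13) proves the lemma.

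Otherwise, choose one item from each of the first, third, fifth and seventh intervals. The *zone* of a chosen item $v$ is $\{i:|\phi_i-\phi_v|\le t\}$. The four zones are disjoint, so two of them together contain at most $n/2$ items. Call the corresponding items $a$ and $b$, with $\phi_b-\phi_a\ge\Phi/7$. Let $T$ consist of $K-1$ items of smallest potential outside these two zones.

*Placing the steps.* Split $(\phi_a+t,\phi_b-t)$ at its midpoint into two open halves. If no item of $T$ has potential above the midpoint, let $J$ be the upper half. Otherwise let $J$ be the lower half. Membership in $T$ is then constant among items with potential in $J$, and $|J|\ge\Phi/14-t$. Put

$$
q=\lfloor\Phi/(200t)\rfloor\asymp\Phi/\rho,\qquad y_k=\inf J+2tk\quad(1\le k\le3q).
$$

Since $2t(3q+1)\le\Phi/14-t$, each $y_k$ lies in $J$, at distance at least $2t$ from its ends.

Apply Lemma 5 to the following sets:

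- the $3q$ sets $\{i:\phi_i>y_k\}$, with coefficients $2s,-s,-s$ repeated periodically;
- the sets $\{a\}$ and $\{b\}$, each with coefficient $3s$;
- the set $T$, with coefficient $4s$.

At $\varepsilon=0$, the first family contributes $0$, $s$ or $2s$ to every item, and $0$ to both $a$ and $b$. Thus $\theta^0\in[s,7s]^n$, the items $a$ and $b$ are tied, $T$ lies at least $s$ above them, and all other items lie at least $s$ below them.

Take $\varepsilon=\pm\kappa\rho$. Every score moves by at most $C(3q+3)\kappa\rho=O(\kappa)$. So both points are admissible, and $a,b$ occupy ranks $K$ and $K+1$. Their difference is

$$
\theta_b^\varepsilon-\theta_a^\varepsilon=qE(\varepsilon),
$$

which has the sign of $\varepsilon$ and magnitude of order $\kappa\Phi$.

*Bounding the change in the data.* We claim that a short edge crosses at most one set. If it is incident to $a$, both endpoints lie in the zone of $a$, hence outside $T\cup\{b\}$ and below every $y_k$. It crosses only $\{a\}$. The case of $b$ is symmetric. If it crosses the threshold $y_k$, both endpoints have potential within $t$ of $y_k$. It then crosses no other threshold, and it does not cross $T$ because both potentials lie in $J$. This proves the claim.

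A long edge has $j_e\le4+|\nabla_e\phi|/(2t)\le5|\nabla_e\phi|/t$. Lemma 5 and (16) therefore give

$$
\|\mu^\varepsilon-\mu^0\|_2\lesssim\gamma_-\kappa\rho\,\sigma/t\lesssim\kappa\gamma_-\sigma .
$$

For small $\kappa$, condition (12) holds and Lemma 4 applies. ∎

To complete the converse, suppose first that $\Lambda\ge800\rho$. By (6), the quantity $\Phi$ in Lemma 7 is at least $\Lambda/2\ge400\rho$, so $\Delta_K^*\gtrsim\Lambda$ for every $K$.

If $\Lambda<800\rho$, choose a pair with $\Lambda(a,b)\ge\Lambda$. Then $\Lambda\le\sigma\sqrt{R_2(a,b)}\le\sigma\sqrt{2/\omega(a,b)}$. Lemma 6 gives $\Delta_K^*\gtrsim\Lambda$ under any of conditions 1–3. ∎

## VI. Proof of Theorem 2 and the Remarks

*Proof of Theorem 2.* When $\rho\ge1/2$, every term in (2) with $h\ge3$ is at least $1/2$. Lemma 1 gives $\Lambda\asymp\min\{1,\sigma/\sqrt{\omega_{\min}}\}$, and (3) follows from Theorem 1. The analysis of step 1 in Section IV shows that using this step for all pairs attains (3).

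Two items at distance at least three have zero overlap, which proves the claim about the diameter. Finally, using $\min\{x,y\}\le(x+y)/2$ on pairs of neighbors of each item $k$,

$$
\binom n2\omega_{\min}\le\sum_{a<b}\omega(a,b)\le N+\frac{d-1}2\sum_k\sum_aL_{ak}=dN.
$$

Combining this with (3) gives (4). ∎

*Proof of (5).* The graph is connected with high probability, and $\log(1/\delta)\asymp\log n$. If $np^2\le(2-\epsilon)\log n$, its diameter exceeds two with high probability [19]. If $np^2\ge(2+\epsilon)\log n$, note that each pair has $\mathrm{Bin}(n-2,p^2)$ common neighbors. By Chernoff's bound, this number lies in $[c_\epsilon np^2,Cnp^2]$ except with probability $O(n^{-2-\epsilon/2})$. Hence $\omega_{\min}\asymp np^2L$ with high probability. Theorem 2 applies in both cases. ∎

*A graph on which $K$ matters.* Let the items be $a$, $b$ and two disjoint sets $A,A'$ of at least three further items each. Compare $L$ times each pair contained in $A\cup A'$, in $A\cup\{a\}$, or in $A'\cup\{b\}$. Fix an interval with $\rho>0$, and let $\delta=1/N$. The diameter is three, so $\Delta_1^*\gtrsim\rho$.

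We claim that two parameter points with the same means and with $\Delta_2>0$ have the same top-2 set. This is clear if they share $\gamma$. Otherwise their edge differences are related by $x\mapsto\operatorname{artanh}(\lambda\tanh x)$ with $\lambda\ne1$. This map vanishes at zero and is strictly convex or strictly concave for $x>0$, so no triangle carries three distinct scores.

The means determine the order, including ties, of every pair at distance at most two. Only the pair $(a,b)$ is in doubt. If $A$ carries two distinct scores, then $a$ ties with a member of $A$, which settles its order against $b$. The same holds for $A'$. If the scores are constant on each of $A$ and $A'$, a top-2 set with positive separation must be $\{a,b\}$. This proves the claim.

For fixed $\Delta>0$, the pairwise mean vectors belonging to different top-2 sets with $\Delta_2\ge\Delta$ therefore form disjoint compact sets. Choosing the set nearest to the empirical means errs with probability exponentially small in $L$. Hence $\Delta_2^*\to0$ as $L\to\infty$. ∎

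## VII. Conclusion and Further Work

On a fixed comparison graph, uncertainty about the adversarial fraction limits how far ranking information can travel. For bounded dynamic range, error probability at most $\min\{1/N,1/8\}$, and the values of $K$ in Theorem 1, hop-limited resistance measures this limit up to constants. It interpolates between effective resistance for known $\eta$ and overlap for unknown $\eta$.

The following questions are not settled by our results.

1. Our hard score vectors contain ties and depend on the graph. They give no lower bound for the formulation of [1], where the graph is drawn after the scores. On which graphs does a random relabeling of the items remove the penalty?
2. When $d>\sqrt n/2$, $1<\min\{K,n-K\}\le d$ and $\Lambda<800\rho$, the answer can depend on $K$. Which graph quantity describes that dependence?
3. For a constant error probability, our bounds differ by a factor of at most $O(\sqrt{\log N})$. Closing this gap would require going beyond two-point arguments.

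## Appendix A: Proof of Lemma 2

In this appendix $\nabla=\nabla_{\mathcal H}$ has $M\le N$ rows. Put

$$
\|\vartheta\|=\|\nabla\vartheta\|_2,\qquad \Pi=\nabla\nabla^\dagger,\qquad x=\nabla\theta,\qquad R=6R_{\max},\qquad \beta=\delta^{12}.
$$

Since $\mathcal L_{\mathcal H}\succeq\mathcal L/6$, the function $\Psi$ is $\sqrt6\lambda$-Lipschitz for $\|\cdot\|$, and

$$
\operatorname{osc}(\vartheta)\le\sqrt R\,\|\vartheta\|,\qquad \Pi_{ee}\le R. \tag{A.1}
$$

The constant $c_*$ is chosen last, so $\sigma\sqrt R$ is smaller than any constant we need.

### A. The Maps $F$ and $F_{\rm b}$

We identify $\mathbb C$ with $\mathbb R^2$ and write $D$ for the real derivative. Choose $c_0>0$ and a smooth $\tilde f:\mathbb R\to\mathbb R$ that equals $\tanh$ on $[-B-2,B+2]$, with $2c_0\le\tilde f'\le1$ and $\tilde f''$ compactly supported.

Let $\chi$ and $\chi_B$ be smooth $[0,1]$-valued cutoffs. The first equals one on $[-1,1]$ and is supported in $[-2,2]$. The second equals one on $[-B-1,B+1]$ and is supported in $[-B-2,B+2]$. For $0<r_0\le1/2$ and $z=z_1+\mathrm iz_2$, define

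$$
F_0(z)=\tilde f(z_1)+\mathrm i\Big[z_2+(\tilde f'(z_1)-1)\int_0^{z_2}\chi(v/r_0)\,dv\Big],\qquad \zeta(z)=\chi_B(z_1)\chi(2z_2/r_0),
$$

$$
F=F_0+\zeta\,(\tanh-F_0),\qquad F_{\rm b}=\zeta\tanh .
$$

Products with $\zeta$ are zero off its support.

The matrix $DF_0$ is triangular, with diagonal entries in $[2c_0,1]$ and off-diagonal entry $O(r_0)$. On the support of $\zeta$ we have $F_0(z)=\tanh z_1+\mathrm iz_2\tanh'z_1$. There $\tanh-F_0$ is $O(r_0^2)$ and its derivative is $O(r_0)$. Hence $DF-DF_0=O(r_0)$. Fixing $r_0$ small gives

$$
\langle v,DF(z)v\rangle\ge c_0|v|^2\qquad\text{for all }z,v. \tag{A.2}
$$

Both $DF$ and $DF_{\rm b}$ are bounded and Lipschitz, and $F_{\rm b}$ is bounded. Both maps equal $\tanh$ on $\Omega=\{|z_1|\le B+1,\ |z_2|\le r_0/2\}$. Since $r_0/2<\pi/4$, we have $\tau:=\max_\Omega|\tanh|<1$.

### B. Contraction and Concentration

Write $\xi=(W,Z)$, and let $\mathcal T_\xi$ be the map in Algorithm 1. We allow $\xi$ to range over

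$$
\mathcal D=\big(\{w\in\mathbb C:|w|\le4\}\times[-2,2]\big)^M .
$$

For $z,z'\in\mathbb C^M$, let $F[z,z']$ be the block-diagonal real-linear operator with blocks $\int_0^1DF(z'_e+t(z_e-z'_e))\,dt$. Thus $F(z)-F(z')=F[z,z']\cdot(z-z')$. Define $F_{\rm b}[z,z']$ in the same way, and put

$$
b(W;m,m')=\big\|\Pi\,(W-1)F_{\rm b}[m,m']\,\Pi\big\|_{\rm op}.
$$

For deterministic $m,m'$, the operator here is $\sum_e\pi_e\pi_e^T\otimes H_e$. The $\pi_e$ are the columns of $\Pi$, and the $H_e$ are independent, centered, bounded $2\times2$ matrices. We have $\|\pi_e\|_2^2\le R$ and $\sum_e\pi_e\pi_e^T=\Pi$. So the summand norms and the variance parameter are both $O(R)$. The matrix Bernstein inequality gives

$$
\Pr[b(W;m,m')>c_0/8]\le4M\exp(-c/R)\le\beta. \tag{A.3}
$$

Changing one weight within $\mathcal D$ changes $b$ by at most $CR\le c_0/8$.

**Lemma 8.** *There are constants $\alpha,\kappa_0\in(0,1)$, $r\in(0,r_0/2)$ and $C_1$ with the following property. Let $\xi=(W,Z)$ and $\xi'$ lie in $\mathcal D$, and let $\vartheta,\vartheta'\in\mathcal V$. If $b(W;m,m')\le c_0/4$, $\|\nabla\vartheta-m\|_\infty\le r$ and $\|\nabla\vartheta'-m'\|_\infty\le r$, then*

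$$
\|\mathcal T_\xi\vartheta-\mathcal T_{\xi'}\vartheta'\|\le(1-\kappa_0)\|\vartheta-\vartheta'\|+\frac{C_1}{\gamma_-}\|\xi-\xi'\|_2 .
$$

*Proof.* Put $z=\nabla\vartheta$, $z'=\nabla\vartheta'$ and $v=z-z'=\Pi v$. Then $\nabla(\mathcal T_\xi\vartheta-\mathcal T_\xi\vartheta')=v-\alpha Av$, where

$$
A=\Pi\big(F[z,z']+(W-1)F_{\rm b}[z,z']\big)\Pi .
$$

We have $\|A\|_{\rm op}\le C$ and $\|F_{\rm b}[z,z']-F_{\rm b}[m,m']\|_{\rm op}\le Cr$. By (A.2), for small $r$,

$$
\langle v,Av\rangle\ge(c_0-c_0/4-Cr)\|v\|_2^2\ge(c_0/2)\|v\|_2^2 .
$$

Hence $\|v-\alpha Av\|_2^2\le(1-\alpha c_0+C^2\alpha^2)\|v\|_2^2$, which gives the contraction for small $\alpha$. Finally, $\|\mathcal T_\xi\vartheta'-\mathcal T_{\xi'}\vartheta'\|\le C_1\|\xi-\xi'\|_2/\gamma_-$, because $W$, $Z$ and $F_{\rm b}$ are bounded and $g\ge\gamma_-$. ∎

For $0\le k\le M$, let $P_k$ be the law of $\xi$ after replacing $Z_e$ by its mean $\mu_e$ for all $e>k$. Thus $P_M$ is the actual law. Write $\mathbb E_k$ for expectation under $P_k$.

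A random $Z_e$ has density at least $(1-\tanh B)/4$ on $[-2,2]$, and $\varphi_e$ has density at least $1/(6\pi)$. By the quantile transform, each is a $C$-Lipschitz function of a standard Gaussian variable. Gaussian concentration therefore gives:

**(G)** Under any $P_k$, a complex-valued $(\lambda/\gamma_-)$-Lipschitz function on $\mathcal D$ is within $C\lambda\sigma$ of its mean, except with probability $\beta/N^2$.

### C. A Nearly Unbiased Fixed Point

Let $\mathcal A$ be the set of $\xi\in\mathcal D$ such that $b(W;x,x)\le c_0/4$ and $\mathcal T_\xi$ has a fixed point in $\mathcal K$. By Lemma 8, this fixed point $\vartheta^*(\xi)$ is unique and is $(C/\gamma_-)$-Lipschitz on $\mathcal A$. Extend it to $\mathcal D$ by Kirszbraun's theorem and project onto the convex set $\mathcal K$. This gives a map $\vartheta^*:\mathcal D\to\mathcal K$ with the same Lipschitz constant. Define

$$
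\mathcal A'=\{\xi\in\mathcal A:\ b(W;x,x)\le c_0/8,\ \operatorname{osc}(\vartheta^*-\theta)\le r/2\},\qquad q_k=P_k(\xi\notin\mathcal A').
$$

We use the following existence criterion.

**(E)** Suppose $b(W;x,x)\le c_0/4$, $\operatorname{osc}(\vartheta_0-\theta)\le r/2$ and $\|\mathcal T_\xi\vartheta_0-\vartheta_0\|\le C\sigma$. By (A.1), the ball of radius $C\sigma/\kappa_0$ about $\vartheta_0$ lies in $\mathcal K$. By Lemma 8, $\mathcal T_\xi$ maps this ball contractively into itself. So $\xi\in\mathcal A$, and the iterates from $\vartheta_0$ converge geometrically to $\vartheta^*(\xi)$ within the ball.

Call $\Psi$ a *test function with constant $\lambda$* if it is holomorphic near $\mathcal K$ and $\lambda$-Lipschitz on $\mathcal K$ for $\|\cdot\|$. The diameter of $\mathcal K$ is at most $2r\sqrt M\le\sqrt N$, so such a function varies by at most $\lambda\sqrt N$ on $\mathcal K$.

*The noiseless law.* Under $P_0$,

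$$
\|\mathcal T_\xi\theta-\theta\|\le\|W(\gamma/g-1)\tanh x\|_2\le3 .
$$

Apply (A.3) and (E) with $\vartheta_0=\theta$. This gives $q_0\le\beta$ and

$$
|\mathbb E_0\Psi(\vartheta^*)-\Psi(\theta)|\le C\lambda\sigma+\lambda\sqrt N\beta\le C'\lambda\sigma. \tag{A.4}
$$

*Making one observation noisy.* Fix $k\ge1$ and all coordinates $\xi_{-k}$ other than $(W_k,Z_k)$. These have the same law under $P_{k-1}$ and $P_k$. Call $\xi_{-k}$ *good* if it has a completion $\xi^0\in\mathcal A'$. It fails to be good with probability at most $q_{k-1}$.

Suppose it is good, and let $\xi$ be any completion in $\mathcal D$, with $k$-th coordinate $(w,z)$. Then $b(W;x,x)\le c_0/4$. With $\vartheta_0=\vartheta^*(\xi^0)$, Lemma 8 gives $\|\mathcal T_\xi\vartheta_0-\vartheta_0\|\le C/\gamma_-\le C\sigma$. By (E), every completion lies in $\mathcal A$. In particular,

$$
P_k(\xi\notin\mathcal A)\le q_{k-1}. \tag{A.5}
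$$

The iterates in (E) remain in $\mathcal K$, where

$$
\mathcal T_\xi\vartheta=\vartheta+\alpha\nabla^\dagger[W(Z/g-\tanh\nabla\vartheta)].
$$

They are therefore holomorphic in $w$ on $|w|<4$. So are their uniform limit $\vartheta^*$ and the function $H(w,z)=\Psi(\vartheta^*)$. Expanding in a power series and using (9),

$$
\mathbb E\,H(W_k,z)=H(0,z)+\partial_wH(0,z). \tag{A.6}
$$

At $w=0$, neither $\mathcal T_\xi$ nor $\vartheta^*$ depends on $z$. Let $J$ be the derivative of $\mathcal T_\xi$ at this fixed point. It does not depend on $z$, and its norm is at most $1-\kappa_0$ by Lemma 8. Differentiating the fixed-point equation at $w=0$ gives

$$
\partial_w\vartheta^*=\alpha\,(z/g-\tanh\nabla_k\vartheta^*)\,(I-J)^{-1}\nabla^\dagger\mathbf 1_{\{k\}} .
$$

Thus (A.6) is affine in $z$. Replacing $\mu_k$ by the random $Z_k$, which has mean $\mu_k$, leaves the conditional expectation unchanged. Only non-good values of $\xi_{-k}$ contribute to the difference, so

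$$
|\mathbb E_k\Psi(\vartheta^*)-\mathbb E_{k-1}\Psi(\vartheta^*)|\le\lambda\sqrt N\,q_{k-1}. \tag{A.7}
$$

*Induction.* We show that $q_k\le(2k+1)\beta$. Assume this for all smaller indices. The sum of the first $k$ bounds (A.7) is at most $\lambda N^{5/2}\beta\le\lambda$. With (A.4) and (G), every test function satisfies

$$
P_k\big(|\Psi(\vartheta^*)-\Psi(\theta)|>C\lambda\sigma\big)\le\beta/N^2, \tag{A.8}
$$

where $C$ does not depend on $k$.

Apply (A.8) to the at most $N^2$ functions $\vartheta\mapsto\vartheta_i-\vartheta_j$, $i<j$, each with constant $\sqrt R$. Except with probability $\beta$, we get $\operatorname{osc}(\vartheta^*-\theta)\le C\sigma\sqrt R\le r/2$. Combining this with (A.3) and (A.5) gives $q_k\le q_{k-1}+2\beta$, which completes the induction. In particular, (A.8) holds for $k=M$, and $q_M\le(2N+1)\beta$.

### D. Convergence of the Algorithm

Work under $P_M$, and let $\vartheta^t(\xi)$ be the iterates from $\vartheta^0=0$. They need not lie in $\mathcal K$ at first. We show instead that each stays near a deterministic vector.

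We construct sets $\mathcal A'=\mathcal B_0\supseteq\mathcal B_1\supseteq\cdots$ such that $\vartheta^t$ is $C_1/(\kappa_0\gamma_-)$-Lipschitz on $\mathcal B_t$. This is trivial for $t=0$. Given $\mathcal B_t$, extend $\vartheta^t$ from $\mathcal B_t$ to $\mathcal D$ with the same Lipschitz constant. Let $m^t\in\mathbb C^M$ be the mean of $\nabla$ applied to this extension. Let $\mathcal B_{t+1}$ be the part of $\mathcal B_t$ on which

$$
\|\nabla\vartheta^t-m^t\|_\infty\le r,\qquad b(W;m^t,m^t)\le c_0/4,\qquad b(W;m^t,x)\le c_0/4 .
$$

By (A.1), (G) and (A.3), we have $P_M(\mathcal B_t\setminus\mathcal B_{t+1})\le3\beta$.

Lemma 8 with centers $(m^t,m^t)$ shows that $\vartheta^{t+1}$ has the required Lipschitz constant on $\mathcal B_{t+1}$. With centers $(m^t,x)$, it gives on the same set

$$
\|\vartheta^{t+1}-\vartheta^*\|\le(1-\kappa_0)\|\vartheta^t-\vartheta^*\| .
$$

Since $\|\vartheta^*\|\le(B+1)\sqrt N$, after $t_*=\lceil C\log N\rceil$ steps we have $\|\hat\vartheta-\vartheta^*\|\le1$ on $\mathcal B_{t_*}$. There $\operatorname{osc}(\hat\vartheta-\theta)\le r/2+\sqrt R\le r$, so $\hat\vartheta\in\mathcal K$. Together with (A.8), this gives $|\Psi(\hat\vartheta)-\Psi(\theta)|\le C\lambda\sigma$. The total failure probability is at most $(2N+2+3t_*)\beta\le\delta^{10}$. ∎

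## Appendix B: Standard Tools

*Hoeffding's inequality* [21]. For independent $Y_e\in[-1,1]$ and real $u$,
$$\Pr\Big[\Big|\sum_eu_e(Y_e-\mathbb EY_e)\Big|>t\|u\|_2\Big]\le2\exp(-t^2/2).$$

*Gaussian concentration* [21]. A real $\lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\lambda t$ with probability at most $2\exp(-t^2/2)$.

*Matrix inequalities* [20]. Let $Y_e$ be independent real $m\times m$ matrices of norm at most $b$.

- (Chernoff) If they are positive semidefinite and $\sum_e\mathbb EY_e=aI$, then $\Pr[\lambda_{\min}(\sum_eY_e)\le a/2]\le m\exp(-a/(8b))$.
- (Bernstein) If they are centered, and $\sum_e\mathbb EY_eY_e^T$ and $\sum_e\mathbb EY_e^TY_e$ have norm at most $v$, then $\Pr[\|\sum_eY_e\|_{\rm op}\ge t]\le2m\exp(-t^2/(2v+2bt/3))$.

*Bretagnolle–Huber inequality* [22]. For every event $A$, $P(A)+P'(A^c)\ge\frac12\exp(-D(P\|P'))$.

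*Kirszbraun's theorem.* A Lipschitz map from a subset of a Euclidean space to another Euclidean space extends to the whole space with the same Lipschitz constant.
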